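# The smallest average inter-sample time of generic linear periodic event-triggered control: convergence of abstractions and conditions for exact computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest average inter-sample time (SAIST) measures the worst long-run traffic of periodic event-triggered control (PETC). Gleizer and Mazo proved that finite abstractions compute it when it is attained by an isolated, regular cycle. We study linear loops of any dimension without assuming such a cycle. For almost every plant and gain, we prove that their lower bounds converge to the SAIST at all but countably many triggering thresholds. Outside a set of thresholds of Hausdorff dimension zero, we characterize when the SAIST is attained by a cycle that a linear invariant certifies. It suffices that one optimal stationary regime has a simple Lyapunov exponent, which is automatic if the loop's matrix products have uniform exponential gaps between singular values. Under these gaps, and at the same thresholds, a refined algorithm stops with the exact SAIST provided that only finitely many cycles tie for the minimum. It stops whenever the original algorithm does, and also on an open set of loops where the original never does.

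*Keywords:* event-triggered control, abstractions, ergodic optimization

## 1. INTRODUCTION

An event-triggered controller uses its network only when the plant state has drifted far enough from the last sample [4]. In PETC, this test is made on a periodic clock [5]. The purpose is to save communication, so a designer needs to know how much is saved. The SAIST answers this for the least favorable initial state.

Work on event-triggered traffic follows two main lines. The first describes the asymptotics of inter-sample times, mostly for planar systems [6, 7]. The second builds finite traffic models; see [8] for a recent treatment of their transitions. In this line, Gleizer and Mazo [1, 2] bound the SAIST from below by the minimum cycle mean of an $l$-complete abstraction. Their main result [1, Theorem 6] guarantees termination if the loop has an *isolated* and *regular* minimizing cycle. Their later work [3] exhibits chaotic traffic and introduces robust variants of the metric.

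The hypothesis of that theorem prescribes the traffic that one is trying to find. Without it, convergence of the bounds is, to our knowledge, unproved, and it fails for general transition systems [1, Example 1]. For almost every plant and gain, in any dimension:

1. we prove that the $l$-complete bounds converge to the SAIST, and that the SAIST is attained, at all but countably many thresholds (Theorem 1);
2. outside a set of thresholds of Hausdorff dimension zero, we give a necessary and sufficient condition for a verifiable cycle to attain the SAIST (Theorem 2);
3. we give an algorithm that stops whenever that of [1] does and, outside the same set, on every dominated loop with finitely many optimal cycles (Theorem 3).

In particular, outside such a set, an optimal cycle exists whenever the closed-loop poles are real and distinct and the maximum inter-sample time is small (Corollary 1).

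Periodic optimizers are known to be typical in ergodic optimization when the cost ranges over a function space [9, 10, 11]. Here the cost is a fixed integer label and only one scalar moves, as for digit frequencies of $\beta$-expansions [12]. The closest parameter-exclusion arguments concern piecewise contractions and use subexponential counts of itineraries [13, 14]. PETC can have exponentially many itineraries, so we weigh them with a mixture of Markov laws, a device from universal coding [15]. Closing orbits that approach the discontinuities slowly is an idea from [16, 17], and periodic approximation of Oseledets spaces is studied in [18].

The problem is stated in §2, and §3 collects background. Convergence is proved in §4, and exact computation is treated in §5. Examples and conclusions are in §6 and §7. Two longer proofs are left to the appendices.

### 1.1. Notation

We write $|\cdot|$ for the Euclidean norm, its induced norm, length and cardinality. Singular values are $s_1\ge\dots\ge s_n$. The set of lines through the origin of $\mathbb R^n$ is $\mathbb P$, and a nonzero vector also stands for its line. For subspaces of equal dimension, we use the gap metric
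$$d(\mathcal A,\mathcal A')=\max_{x\in\mathcal A,\,|x|=1}\operatorname{dist}(x,\mathcal A').$$
Subwords are contiguous, $w_{[a,b)}=w_a\cdots w_{b-1}$, and $u^\omega$ is the infinite repetition of $u$. The mean of the letters of $u$ is $\operatorname{Avg}(u)$. The left shift is $T$, and $\mu[u]$ is the measure of the cylinder of $u$.

## 2. PROBLEM STATEMENT

Consider $\dot\xi=A\xi+BK\hat\xi$ in $\mathbb R^n$, where $\hat\xi$ is the last sample. Every $h$ time units, a sample is taken if
$$\begin{bmatrix}\xi\\ \hat\xi\end{bmatrix}^{\mathsf T}(Q_0-\theta Q_1)\begin{bmatrix}\xi\\ \hat\xi\end{bmatrix}>0,$$
or if $\bar k\ge2$ periods have elapsed. The matrices $Q_0,Q_1$ are symmetric, and $\theta\in\mathbb R$ is the *threshold*. For $k\in\mathcal Y=\{1,\dots,\bar k\}$, let
$$M(k)=e^{Ahk}+\int_0^{hk}e^{As}\,ds\,BK,\qquad \mathbf N_i(k)=\begin{bmatrix}M(k)\\ I\end{bmatrix}^{\mathsf T}Q_i\begin{bmatrix}M(k)\\ I\end{bmatrix}.$$
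For a word $u=u_0\cdots u_{N-1}$, let $M_u=M(u_{N-1})\cdots M(u_0)$.

Following [1], a matrix is *mixed* if each eigenvalue modulus belongs to just one simple real eigenvalue or one simple conjugate pair. The corresponding real lines and planes are its *basic* subspaces. Every invariant subspace is a sum of these.

**Assumption 1.** (a) $\mathbf N_1(k)\succ0$ for $k<\bar k$. (b) For every nonempty word $u$, the matrix $M_u$ is nonsingular and mixed.

This assumption is in force throughout. Part (b) holds for almost every $(A,B,K)$ by Proposition 1. Part (a) then holds for the standard rule $|\xi-\hat\xi|^2>\theta|\xi|^2$. It also holds for $Q_1=I$, so every quadratic rule lies in such a family.

The origin generates only $\bar k^\omega$, and we discard it. On $\mathbb P$, define
$$r_k(x)=\frac{x^{\mathsf T}\mathbf N_0(k)x}{x^{\mathsf T}\mathbf N_1(k)x},\qquad k<\bar k .$$
The inter-sample time $\kappa(x)$, in units of $h$, is the least $k<\bar k$ with $r_k(x)>\theta$, or $\bar k$ if there is none. *Runs* satisfy $x_{i+1}=M(\kappa(x_i))x_i$, and the sequences $(\kappa(x_i))_{i\ge0}$ are the *behaviors*. The SAIST is
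$$V=\inf_{x_0\in\mathbb P}\ \liminf_{N\to\infty}\frac1N\sum_{i<N}\kappa(x_i).$$

**Objective.** We want to determine when finite abstractions approximate $V$ and when they give it exactly, without presupposing a periodic minimizer. All data other than $\theta$ are fixed, and the exceptional sets of thresholds may depend on them.

## 3. BACKGROUND AND PRELIMINARY RESULTS

### 3.1. Traffic models and verified cycles

Let $\mathcal Q_u\subseteq\mathbb P$ be the set of states whose behavior begins with $u$. The $l$-complete model $\mathcal S_l$ of [1] has as states the words $u\in\mathcal Y^l$ with $\mathcal Q_u\neq\emptyset$. Its edges are the pairs of states $(kv,vk')$, and a state outputs its first letter. Its minimum cycle mean $V(\mathcal S_l)$ is found by Karp's algorithm [19]. Every run traces a path in $\mathcal S_l$, so $V(\mathcal S_l)\le V$.

A word $u$ is *verified* if $M_u$ has a nonzero invariant subspace all of whose lines lie in $\mathcal Q_u$. This subspace can be taken basic. In this case $u^\omega$ is a behavior [1, Theorem 5(i)], so
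$$\operatorname{Avg}(u)\ge V. \tag{1}$$
An *optimal cycle* is a verified word with equality in (1). We say that there are finitely many optimal cycles if they give finitely many sequences $u^\omega$. Algorithm 2 of [1] stops when the minimum mean cycle that it finds in $\mathcal S_l$ is verified.

**Proposition 1.** *Assumption 1(b) holds for Lebesgue-almost every $(A,B,K)$.*

*Proof.* Fix $u$, and let $z_1,\dots,z_n$ be the eigenvalues of $M_u$. If $M_u$ is not mixed, two of the products $z_az_b$, $a\le b$, coincide. These products are the eigenvalues of the symmetric square of $M_u$. Its discriminant, multiplied by $\det M_u$, is analytic in $(A,B,K)$. This function is nonzero at $K=0$, $A=\operatorname{diag}(3,9,\dots,3^n)$, so its zero set is null. There are countably many words. ∎

### 3.2. Margins

The *margin* $m(k,x)$ is the least of the numbers $\theta-r_j(x)$ for $j<k$ and, if $k<\bar k$, the number $r_k(x)-\theta$. Thus
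$$m(k,x)>0\ \Longrightarrow\ \kappa(x)=k\ \Longrightarrow\ m(k,x)\ge0 .$$
For a nonzero subspace $\mathcal A$, let $m(k,\mathcal A)$ be the minimum over its lines. The functions $r_j$ are smooth on $\mathbb P$, so there is $L$ with
$$|m(k,\mathcal A)-m(k,\mathcal A')|\le L\,d(\mathcal A,\mathcal A'). \tag{2}$$
In particular, $u$ is verified if some invariant subspace $\mathcal A$ of $M_u$ has $m(u_i,M_{u_{[0,i)}}\mathcal A)>0$ for all $0\le i<|u|$.

### 3.3. Stationary regimes

For $w\in\mathcal Y^{\mathbb Z}$ and $i\ge0$, put $M^i(w)=M_{w_{[0,i)}}$ and $M^{-i}(w)=M_{w_{[-i,0)}}^{-1}$. The map $F(w,x)=(Tw,M(w_0)x)$ preserves the compact set
$$\Omega=\{(w,x)\in\mathcal Y^{\mathbb Z}\times\mathbb P:\ m(w_i,M^i(w)x)\ge0\text{ for all }i\in\mathbb Z\}.$$

**Definition 1.** A *regime* is an ergodic $F$-invariant probability $\nu$ on $\Omega$. Its *output law* is its marginal $\mu$ on $\mathcal Y^{\mathbb Z}$, and its *cost* is $\int w_0\,d\mu$. It is *optimal* if its cost is $V$.

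Besides Birkhoff's theorem, we use three classical facts about an ergodic shift-invariant probability $\mu$ [20, 21].

* *Oseledets.* Almost every $w$ has a measurable equivariant splitting of $\mathbb R^n$, with one subspace for each Lyapunov exponent $\chi$. Its nonzero vectors are those with $\frac1i\log|M^i(w)x|\to\chi$ as $i\to\pm\infty$, and this convergence is uniform on its unit sphere. The norms of the projections of the splitting at $T^iw$ grow subexponentially in $|i|$.
* *Shannon–McMillan–Breiman.* Almost surely, $-\frac1N\log\mu[w_{[0,N)}]$ tends to the entropy $H(\mu)$. The same holds for $w_{[-N,0)}$.
* *Kac.* If $\mu(G)>0$, $\tau_p$ is the $p$-th return time to $G$, and $\phi$ is bounded and measurable, then $\int_G\sum_{i<\tau_p}\phi\circ T^i\,d\mu=p\int\phi\,d\mu$.

For a regime, apply Birkhoff's theorem in both time directions to $\log(|M(w_0)x|/|x|)$. It shows that $x$ almost surely lies in the Oseledets space $E(w)$ of one exponent $\chi$. We call $E$ the *mode* of the regime.

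**Definition 2.** A regime is *coherent* if $m(w_0,E(w))\ge0$ almost surely.

If $\chi$ is simple, then $E(w)=x$ and coherence is automatic. In general, coherence extends the linear-invariant test of [1] from periodic to stationary traffic.

## 4. CONVERGENCE OF THE $l$-COMPLETE VALUES

Call a finite sequence $(k_i,x_i)$ an *$\epsilon$-run* if $m(k_i,x_i)\ge-\epsilon$ and $d(M(k_i)x_i,x_{i+1})\le\epsilon$ throughout.

**Lemma 1.** *Among the invariant probabilities on $\Omega$ there is a least cost $V_*$, and a regime attains it. For every $\eta>0$ there is $\epsilon>0$ such that all sufficiently long $\epsilon$-runs have average output at least $V_*-\eta$.*

*Proof.* Take $\epsilon$-runs with $\epsilon\to0$ and lengths tending to infinity. Extend them arbitrarily to elements of $(\mathcal Y\times\mathbb P)^{\mathbb Z}$, and form their empirical measures over the original time intervals. Any weak limit is shift-invariant. It is carried by the sequences with $x_{i+1}=M(k_i)x_i$ and nonnegative margins, which form a copy of $\Omega$. Its cost is the corresponding limit of the averages.

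Applied to true runs, this shows that invariant probabilities exist. They form a compact convex set, so the cost is minimized at an extreme point, which is ergodic. Applied to runs violating the last assertion, the construction would give a cost below $V_*$. ∎

A regime need not describe real traffic, because it may use the wrong output on a switching surface. The next lemma excludes this.

**Lemma 2.** *There is a countable set $\Theta_0$ such that, for $\theta\notin\Theta_0$, every regime almost surely has positive margins at all times.*

*Proof.* If the conclusion fails, invariance gives a regime with $\nu\{r_k(x)=\theta\}>0$ for some $k$. Let $q$ be the quadratic form of $\mathbf N_0(k)-\theta\mathbf N_1(k)$. Consider the linear spaces $\mathcal L\ni q$ of quadratic forms whose common zero set $Z\subseteq\mathbb P$ satisfies $\nu\{x\in Z\}>0$. Choose one of maximal dimension.

By Poincaré recurrence, some nonempty word $u$ satisfies $\nu\{x\in Z,\ M_ux\in Z\}>0$. Maximality forces $\mathcal L+\mathcal L\circ M_u=\mathcal L$, so $M_uZ\subseteq Z$. Since $M_u$ is mixed, each forward orbit of lines accumulates in a basic subspace $\mathcal A$. The closed set $Z$ therefore contains a line $x\subseteq\mathcal A$ and all its forward iterates.

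If $\mathcal A$ is a line, then $q|_{\mathcal A}=0$. Otherwise, fix an inner product on $\mathcal A$, depending only on $u$ and $\mathcal A$, in which $M_u$ is a multiple of a rotation. Either $x,M_ux,M_u^2x$ are distinct lines, so that $q|_{\mathcal A}=0$, or the first two are orthogonal. In every case $\operatorname{tr}(q|_{\mathcal A})=0$. As $\mathbf N_1(k)\succ0$, this equation determines $\theta$ from $(k,u,\mathcal A)$. There are countably many such triples. ∎

**Theorem 1.** *Under Assumption 1, if $\theta\notin\Theta_0$, then $\lim_{l\to\infty}V(\mathcal S_l)=V=V_*$. An optimal regime exists, and some initial state attains the SAIST.*

*Proof.* Take a regime of cost $V_*$. By Lemma 2, for almost every $(w,x)$ the behavior from $x$ is $w_0w_1\cdots$. By Birkhoff's theorem its average is $V_*$. Hence $V\le V_*$.

Every length-$l$ window in the periodic trace of a cycle of $\mathcal S_l$ is produced by a true run. The cycle mean is the mean of the averages of these windows. Lemma 1 thus gives $\liminf_l V(\mathcal S_l)\ge V_*$. Together with $V(\mathcal S_l)\le V$, this proves all the claims. ∎

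## 5. EXACT COMPUTATION OF THE SAIST

### 5.1. Thresholds that few words approximate

For a word $u$, let $\mathcal C(u)$ consist of all numbers $\max_{\mathcal A}r_k$ and $\min_{\mathcal A}r_k$. Here $k<\bar k$, and $\mathcal A$ ranges over the nonzero invariant subspaces of $M_v$, for all cyclic permutations $v$ of nonempty subwords of $u$. This set does not depend on $\theta$, and $|\mathcal C(u)|\le c_0|u|^3$ with $c_0=2^{n+1}\bar k$. For every such $\mathcal A$ and every $k\in\mathcal Y$,
$$|m(k,\mathcal A)|\ge\operatorname{dist}(\theta,\mathcal C(u)). \tag{3}$$
Call $u$ *$\epsilon$-critical* if $\operatorname{dist}(\theta,\mathcal C(u))\le e^{-\epsilon|u|}$.

Enumerate as $P_1,P_2,\dots$ the finite-order Markov laws on one-sided sequences that have a uniform initial block and positive rational transition probabilities. Put $P=\sum_j2^{-j}P_j$.

**Lemma 3.** *There is a set $\Theta\supseteq\Theta_0$ of Hausdorff dimension zero such that the following hold for $\theta\notin\Theta$ and every $\epsilon>0$.*

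*(a) There is $\eta>0$ such that, for all large $N$, the $\epsilon$-critical words of length $N$ have total $P$-mass at most $e^{-2\eta N}$.*

*(b) For every ergodic shift-invariant $\mu$, almost surely neither $w_{[0,N)}$ nor $w_{[-N,0)}$ is $\epsilon$-critical for large $N$.*

*(c) The threshold $\theta$ lies in no $\mathcal C(u)$.*

*Proof.* Fix a rational $\epsilon>0$, and let $f_N(\theta)$ be the mass in (a). If $\theta_1,\dots,\theta_J$ are mutually more than $2e^{-\epsilon N}$ apart, each word of length $N$ is critical for at most $c_0N^3$ of them. Hence $\sum_jf_N(\theta_j)\le c_0N^3$.

Taking a maximal separated subset, we cover $\{f_N>e^{-2\eta N}\}$ by at most $c_0N^3e^{2\eta N}$ intervals of length $4e^{-\epsilon N}$. The thresholds lying in infinitely many of these sets therefore have Hausdorff dimension at most $2\eta/\epsilon$. A threshold violating (a) does so for every $\eta>0$, so these thresholds have dimension zero. Let $\Theta$ be their union over rational $\epsilon$, together with $\Theta_0$ and all the $\mathcal C(u)$. This gives (c), and it gives (a) for all $\epsilon$ by monotonicity.

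For (b), take $\eta$ from (a). Conditional block entropies decrease to $H(\mu)$, so some $P_j$ has transition probabilities $p$ with
$$\int-\log p(w_0\mid w_{[-q,0)})\,d\mu<H(\mu)+\eta/2,$$
where $q$ is its order. By the theorems of Birkhoff and Shannon–McMillan–Breiman, almost surely both words in (b) eventually satisfy $\mu[u]\le e^{\eta N}P[u]$. The critical words of length $N$ satisfying this inequality have total $\mu$-mass at most $e^{-\eta N}$ for large $N$. The Borel–Cantelli lemma finishes the proof. ∎

The set $\Theta$ is independent of $\mu$. This is essential, because the optimal regime changes with $\theta$.

### 5.2. Existence of optimal cycles

We need a linear closing lemma in the tradition of [16, 18]. It is proved in Appendix A.

**Lemma 4.** *Let $E$ be an Oseledets space of an ergodic $\mu$. There is $\lambda>0$ with the following property. Given $\mu(G_0)>0$ and $0<\delta<1$, there are $G\subseteq G_0$ of positive measure and $N_*\ge1$ such that, whenever $w,T^Nw\in G$ and $N\ge N_*$, the matrix $M^N(w)$ has an invariant subspace $\mathcal A$ of dimension $\dim E$ with*
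$$d\big(M^i(w)\mathcal A,\ E(T^iw)\big)\le\delta e^{-\lambda\min(i,N-i)},\qquad 0\le i\le N. \tag{4}$$

**Theorem 2.** *Under Assumption 1, let $\theta\notin\Theta$. An optimal cycle exists if and only if some optimal regime is coherent. If there are finitely many optimal cycles, the output law of each coherent optimal regime is carried by a periodic orbit.*

*Proof.* Let $u$ be an optimal cycle with basic subspace $\mathcal A$, and let $w$ be its two-sided repetition. The pairs $(T^iw,x)$ with $x\subseteq M^i(w)\mathcal A$ form a compact invariant subset of $\Omega$. Any ergodic measure on it is optimal. Since $M_u$ is mixed, its mode at $T^iw$ is $M^i(w)\mathcal A$, so it is coherent.

Conversely, take a coherent optimal regime with output law $\mu$ and mode $E$. Put $m_i(w)=m(w_i,E(T^iw))$, which is almost surely nonnegative.

*Margins decay slowly.* Apply Lemma 4 with $\delta=1/2$ to obtain a set $G_1$. By Birkhoff's theorem, for almost every $w\in G_1$ and all large $i$, there is $N\in[2i,3i]$ with $T^Nw\in G_1$. The subspace $M^i(w)\mathcal A$ in (4) is invariant for a cyclic permutation of $w_{[0,N)}$. Apply (2), (3) and Lemma 3(b) to $w_{[0,3i)}$, with $\epsilon=\lambda/6$. For large $i$ this gives
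$$m_i(w)\ge e^{-\lambda i/2}-Le^{-\lambda i}\ge e^{-\lambda i}.$$
Backward returns give the same bound for $m_{-i}(w)$.

If $\mu\{m_0=0\}$ were positive, almost every $w$ would have $m_i(w)=0$ for infinitely many $i>0$, contradicting this bound. So all the $m_i$ are almost surely positive. Hence there are $c>0$ and a set $G_0$ of positive measure on which
$$m_i(w)\ge ce^{-\lambda|i|}\qquad\text{for all }i\in\mathbb Z. \tag{5}$$

*Return words are verified.* Apply Lemma 4 to $G_0$, with $L\delta<c$. If $w,T^Nw\in G$ and $N\ge N_*$, then (5) at both endpoints gives $m_i(w)\ge ce^{-\lambda\min(i,N-i)}$. By (2) and (4), $m(w_i,M^i(w)\mathcal A)>0$ for $0\le i<N$. Thus $w_{[0,N)}$ is verified.

*Return words are optimal.* For $p\ge N_*$, Kac's formula gives
$$\int_G\sum_{i<\tau_p}(w_i-V)\,d\mu=p\int(w_0-V)\,d\mu=0 .$$
The integrand is nonnegative by (1), so it vanishes almost everywhere. For almost every $w\in G$, all the words $w_{[0,\tau_p)}$ with $p\ge N_*$ are therefore optimal cycles.

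If there are finitely many optimal cycles, infinitely many of these words have the same infinite repetition, which must be $w_0w_1\cdots$. This sequence is then periodic on a set of positive measure. By Birkhoff's theorem, $\mu$ is carried by a periodic orbit. ∎

### 5.3. A two-sided algorithm

Even when an optimal cycle exists, $\mathcal S_l$ can merge distant states with equal outputs and so create spurious cycles for every $l$ (§6.1). We therefore also refine in space.

Partition $\mathbb P$ into finitely many semialgebraic cells of diameter at most $1/l$, each contained in some $\mathcal Q_u$ with $|u|=l$. The model $\hat{\mathcal S}_l$ has these cells as states and $\kappa$ as output. It has an edge from one cell to another if some point of the first is mapped into the second.

**Algorithm 1** (tolerance $\rho\ge0$). For $l=1,2,\dots$:

1. Compute the minimum cycle mean $\underline V_l$ of $\hat{\mathcal S}_l$.
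2. Compute the least average $\overline V_l$ of a verified word of length at most $l$, or set $\overline V_l=\infty$ if there is none.
3. If $\overline V_l-\underline V_l\le\rho$, return both values and a word attaining $\overline V_l$.

As in [1], we assume that semialgebraic queries on the data are decided exactly. Runs trace paths in $\hat{\mathcal S}_l$, and paths in $\hat{\mathcal S}_l$ project to paths in $\mathcal S_l$. Hence, for every $\theta$,
$$V(\mathcal S_l)\le\underline V_l\le V\le\overline V_l. \tag{6}$$

**Definition 3.** The loop is *dominated* if there are $l_0$ and $C,\lambda>0$ such that $s_{j+1}(M_u)\le Ce^{-\lambda|u|}s_j(M_u)$ for all $j<n$ and all finite traces $u$ of $\mathcal S_{l_0}$.

**Theorem 3.** *Under Assumption 1, the following hold.*

*(i) For every $\theta$, Algorithm 1 stops with $\rho=0$ whenever Algorithm 2 of [1] stops.*

*(ii) For $\theta$ outside the countable set $\Theta_0$, $\underline V_l\to V$.*

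*(iii) For $\theta$ outside the set $\Theta$ of Hausdorff dimension zero, $\overline V_l=V$ for all large $l$ if and only if some optimal regime is coherent. In that case $V$ is rational and Algorithm 1 stops for every $\rho>0$. This applies, in particular, if the loop is dominated.*

*(iv) If $\theta\notin\Theta$, the loop is dominated, and there are finitely many optimal cycles, then $\underline V_l=V=\overline V_l$ for all large $l$. Hence Algorithm 1 stops with $\rho=0$.*

*Proof.* If the algorithm of [1] stops at level $l$ with a word $u$, then $V(\mathcal S_l)=\operatorname{Avg}(u)$. Since $V(\mathcal S_l)$ is nondecreasing in $l$, all terms of (6) agree at level $\max(l,|u|)$. This proves (i).

Part (ii) follows from (6) and Theorem 1. The first two claims of (iii) follow from (ii) and Theorem 2. If the loop is dominated, take an optimal regime. By Lemma 2, the subwords of its outputs are almost surely traces of $\mathcal S_{l_0}$. All its Lyapunov exponents are therefore simple, so it is coherent.

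Part (iv) is proved in Appendix B. ∎

**Corollary 1.** *Let $A+BK$ have $n$ distinct real eigenvalues. There is $\tau^*>0$ such that, if $h\bar k\le\tau^*$, Assumption 1(b) holds and the loop is dominated for every $\theta$. Consequently, for every triggering family satisfying Assumption 1(a), an optimal cycle exists at all thresholds outside a set of Hausdorff dimension zero.*

*Proof.* We use the standard quadratic-cone criterion. A change of basis alters singular values by bounded factors, so take $A+BK=\Lambda=\operatorname{diag}(a_1,\dots,a_n)$ with $a_1>\dots>a_n$. With $\tau=hk$, we have $M(k)=I+\tau\Lambda+O(\tau^2)$. For $J=\operatorname{diag}(I_j,-I_{n-j})$ and fixed $c\in(a_{j+1},a_j)$,
$$M(k)^{\mathsf T}JM(k)-e^{2c\tau}J=2\tau J(\Lambda-cI)+O(\tau^2)\succ0$$
when $\tau$ is small, and $M(k)$ is then nonsingular. Hence $M_u^{\mathsf T}JM_u\succeq e^{2ct}J$, where $t=h\sum_iu_i\ge h|u|$.

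Use two such constants $c'<c$. Vectors $x$ in the span of the first $j$ coordinates give $s_j(M_u)\ge e^{ct}$. Vectors $x$ with $M_ux$ in the span of the last $n-j$ coordinates give $s_{j+1}(M_u)\le e^{c't}$. This is domination for all words. Applied to the powers of $u$, it shows that the eigenvalues of $M_u$ have distinct moduli. Now use Theorem 3(iii). ∎

### 5.4. Robustness

**Proposition 2.** *Let $\theta\notin\Theta$ and $\eta>0$. Every PETC loop with the same $h$ and $\bar k$, and with sufficiently close plant, gain and triggering matrices, has SAIST at least $V-\eta$. If the nominal loop has an optimal cycle, this SAIST is also at most $V$.*

*Proof.* Runs of a close enough loop are $\epsilon$-runs of the nominal one, so Lemma 1 and Theorem 1 give the lower bound. The basic subspace of an optimal cycle has positive margins, by (3) and Lemma 3(c). It varies continuously with the data because the eigenvalues are simple. The cycle therefore remains verified. ∎

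## 6. EXAMPLES

In all examples, $n=2$, $h=1$, $\bar k=2$ and $B=I$.

### 6.1. An open set where only the refined algorithm stops

Take the rule $|\xi-\hat\xi|^2>\theta|\xi|^2$, with
$$A=0,\qquad K=-\frac1{10}\begin{bmatrix}1&3\\0&2\end{bmatrix},\qquad \frac1{16}<\theta<\frac{13}{73}.$$
The matrices $M(k)=I+kK$ share the eigenlines $(1,0)$ and $(3,1)$, with eigenvalues $1-k/10$ and $1-k/5$. So all words are dominated. On these lines, $r_1$ equals $1/81$ and $1/16$, so $\kappa=2$ near both.

By Lemma 5(b) in Appendix B, the cycles of $\hat{\mathcal S}_l$ output only $2$ for large $l$. The word $2$ is verified, so Algorithm 1 stops with $V=2$. It also follows that every behavior ends in $2^\omega$.

The line $x=(0,1)$ has $r_1(x)=13/73$, so $\kappa(x)=1$. Since $M(2)^{-i}x$ tends to an eigenline, there is a largest $i\ge0$ with $\kappa(M(2)^{-i}x)=1$. The behavior from $M(2)^{-i-l}x$ begins with $2^l1$ and ends in $2^\omega$. Thus $\mathcal S_l$ has a closed walk through $2^l$ that contains the output $1$. Consequently $V(\mathcal S_l)<2$ for every $l$, and the algorithm of [1] never stops.

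Dominated splittings persist and vary continuously under perturbation, so the same argument applies to all nearby data.

### 6.2. Coherence can fail on an interval of thresholds

Keep the rule and $A=0$, and let $K$ be non-normal with eigenvalues $-0.1\pm\mathrm it$. The arguments of $1-0.1k+\mathrm ikt$ increase strictly with $t$. So, for all but countably many $t>0$, every $M_u$ is similar to a multiple of an irrational rotation.

The function $r_1$ is not constant. Otherwise $K(I+K)^{-1}$ would be a multiple of an orthogonal matrix, and $K$ would be normal. For $\min r_1<\theta<\max r_1$, both outputs occur on open sets. Every orbit of every $M_u$ is dense in $\mathbb P$, so no behavior is periodic. Thus Assumption 1 alone does not give an optimal cycle at typical thresholds, although Theorem 1 still applies.

### 6.3. The set $\Theta$ cannot always be countable

We realize a classical contracted rotation [24]. Let
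$$M(1)=\begin{bmatrix}1/4&1/4\\0&1/2\end{bmatrix},\qquad M(2)=\begin{bmatrix}1/8&0\\0&1/4\end{bmatrix}.$$
These matrices come from a plant. Indeed, the required identity is $e^A=(M(2)-M(1))(M(1)-I)^{-1}$. Its right side has eigenvalues $1/6$ and $1/2$, hence a real logarithm, and $M(1)$ then determines $K$. In the coordinate $y=x_1/x_2$, the two matrices act as $(y+1)/2$ and $y/2$. Every product is mixed and satisfies $s_2/s_1\le2^{-|u|}$.

Use the rule $\hat\xi_2^2>\theta|\hat\xi|^2$, with $\theta=1/(1+c^2)$ and $0<c<1$. Then $\kappa=1$ exactly when $|y|<c$. The line $y=\infty$ generates $2^\omega$, and all other runs enter $[0,1)$. There the map has an increasing degree-one lift, equal to $(y+1)/2$ on $[0,c)$ and to $1+y/2$ on $[c,1)$. All these runs therefore have the same output frequencies.

For irrational $\alpha\in(0,1)$, let $s$ be the indicator of $[1-\alpha,1)$ modulo $1$, and put $Y(z)=\sum_{j\ge1}2^{-j}s(z-j\alpha)$. Then $Y(z+\alpha)=(Y(z)+s(z))/2$. Moreover, $Y$ is strictly decreasing on $[0,1)$: backward rotation preserves the order of two points until $\alpha$ separates them, and the smaller point then has the larger digit.

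With $c=Y(1-\alpha)$, the map $Y$ therefore sends each rotation orbit avoiding $1-\alpha$ to a run. Hence $V=2-\alpha$. Uncountably many thresholds give this dominated loop an irrational SAIST.

## 7. CONCLUSIONS

For almost every linear plant and gain, the $l$-complete method converges to the SAIST at all but countably many thresholds. Outside a set of thresholds of dimension zero, one coherent optimal regime is enough to produce a verified cycle of exactly the optimal average. At those thresholds, spatial refinement also certifies the value in finitely many steps if the loop is dominated and has finitely many optimal cycles.

We have not shown that coherence holds for almost every plant, nor that finiteness of ties can be dropped from Theorem 3(iv). We also give no convergence rate and no test for membership in $\Theta$. These questions concern termination only: by (6), every interval returned by Algorithm 1 contains the SAIST.

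## Appendix A. Proof of Lemma 4

Let $\chi$ be the exponent of $E$. Write $\mathbb R^n=E^+\oplus E\oplus E^-$, where $E^+$ and $E^-$ collect the larger and the smaller exponents. Let $\pi^\pm$ be the associated projections. Choose $\lambda>0$ so that every other exponent is more than $2\lambda$ away from $\chi$.

By Oseledets' theorem there is a finite measurable $D(w)\ge1$ such that, for all $i\ge0$,

* $|M^i(w)y|\le De^{(\chi-2\lambda)i}|y|$ for $y\in E^-(w)$;
* $|M^i(w)y|\ge D^{-1}e^{(\chi-\lambda/2)i}|y|$ for $y\in E^+(w)\oplus E(w)$;
* $|I-\pi^-(T^iw)|\le De^{\lambda i/2}$.

If $|\pi^-(w)x|\le\zeta|x|$ with $\zeta\le1/2$, the last two bounds give $|M^i(w)x|\ge\frac12D^{-2}e^{(\chi-\lambda)i}|x|$. With the first bound, this yields
$$|\pi^-(T^iw)M^i(w)x|\le2D^3\zeta e^{-\lambda i}|M^i(w)x|. \tag{A.1}$$
After enlarging $D$, the same implication holds backward in time with $\pi^+$ in place of $\pi^-$.

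Choose $C$ such that $2D^3\le C$ on a subset of $G_0$ of positive measure, and set $\zeta=\delta/(2C)$. Within that subset, choose $G$ of positive measure on which each of $\pi^\pm$ varies by at most $\zeta/2$. Take $N_*$ with $Ce^{-\lambda N_*}\le1/2$.

Let $w,T^Nw\in G$ with $N\ge N_*$, and put $W=M^N(w)$. By (A.1), $W$ maps the cone $\{|\pi^-(w)x|\le\zeta|x|\}$ into itself. The subspaces of dimension $\dim(E^+\oplus E)$ in this cone are the graphs of the linear maps $\Phi:E^+(w)\oplus E(w)\to E^-(w)$ with $|\Phi y|\le\zeta|y+\Phi y|$ for all $y$. For each $y$, this inequality confines $\Phi y$ to a ball, because $\zeta<1$. These maps therefore form a nonempty compact convex set, on which $W$ acts continuously. Brouwer's theorem gives a $W$-invariant subspace $\mathcal A^+$ of that dimension in the cone.

Likewise, $W^{-1}$ has an invariant subspace $\mathcal A^-$ of dimension $\dim(E\oplus E^-)$ in the cone $\{|\pi^+(T^Nw)x|\le\zeta|x|\}$. The intersection $\mathcal A=\mathcal A^+\cap\mathcal A^-$ is $W$-invariant and has dimension at least $\dim E$.

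For a unit vector $x\in M^i(w)\mathcal A$, use (A.1) from time $0$ and its backward version from time $N$:
$$\operatorname{dist}(x,E(T^iw))\le C\zeta\big(e^{-\lambda i}+e^{-\lambda(N-i)}\big)\le\delta e^{-\lambda\min(i,N-i)}<1 .$$
Orthogonal projection onto $E(T^iw)$ is thus injective on $M^i(w)\mathcal A$. The dimensions agree, and (4) follows. ∎

## Appendix B. Proof of Theorem 3(iv)

Let $\Sigma$ be the compact set of two-sided traces of $\mathcal S_{l_0}$. By [22, Theorem A], a uniform exponential gap between $s_j$ and $s_{j+1}$, for a continuous invertible cocycle over a homeomorphism of a compact space, is equivalent to a dominated splitting of index $j$. Using every $j$, we obtain a continuous invariant splitting $\mathbb R^n=E_1(w)\oplus\dots\oplus E_n(w)$ into lines over $\Sigma$. After adjusting $C$ and $\lambda$,
$$\big|M^i(w)|_{E_{j+1}}\big|\le Ce^{-\lambda i}\big|M^i(w)|_{E_j}\big|,\qquad i\ge0 .$$
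The projections of the splitting are uniformly bounded. The following facts are of a standard kind, and (b) goes back to [23].

**Lemma 5.** *(a) If $w,w'\in\Sigma$ agree on $[-R,R]$, then $d(E_j(w),E_j(w'))=O(e^{-\lambda R})$ uniformly.*

*(b) Let $\delta>0$ and let $l$ be large. For every cycle of $\hat{\mathcal S}_l$, with periodic trace $w$, there are an index $j$ and lines $x_i$ with $\kappa(x_i)=w_i$ and $d(x_i,E_j(T^iw))\le\delta$ for all $i$.*

*Proof.* (a) Put $W=M^R(w)=M^R(w')$. Up to uniform factors, the norm of $W$ on either $E_a(w)$ or $E_a(w')$ is $s_a(W)$. Let $x_a$ be the components of a unit vector $x\in E_j(w')$ in the splitting at $w$. Then $s_a(W)|x_a|=O(|Wx|)=O(s_j(W))$, so $|x_a|=O(e^{-\lambda R})$ for $a<j$. The same argument with $M^{-R}$ handles $a>j$.

(b) Take $l\ge l_0$, so that $w\in\Sigma$. Choosing a point that realizes each edge gives a periodic sequence $x_i$ with $\kappa(x_i)=w_i$ and $d(M(w_i)x_i,x_{i+1})\le1/l$.

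For fixed $j$, let $t(w,x)=|\pi_{>j}(w)x|/|\pi_{\le j}(w)x|\in[0,\infty]$, using the projections onto the indicated sums of lines. This function is continuous and satisfies $t\circ F^N\le C'e^{-\lambda N}t$. Given $0<\zeta<1$, fix $N$ with $C'e^{-\lambda N}\le\zeta^2/2$, and put $t_i=t(T^iw,x_i)$. By uniform continuity, for large $l$,
$$t_i\le1/\zeta\ \Longrightarrow\ t_{i'}\le\zeta\quad\text{for } i+N\le i'\le i+2N.$$
By iteration and periodicity, either $t_i\le\zeta$ for all $i$, or $t_i>1/\zeta$ for all $i$. The first case holds for $j=n$ and the second for $j=0$. For the least $j$ in the first case, $d(x_i,E_j(T^iw))=O(\zeta)$ for all $i$. ∎

*Proof of Theorem 3(iv).* By (iii), only the lower bound needs proof. Suppose that $\underline V_l<V$ for infinitely many $l$. By Lemma 5(b) and (2), there is an index $j$ such that $\psi(w)=m(w_0,E_j(w))$ has the following property.

(∗) For every $\epsilon>0$, some periodic $w\in\Sigma$ has average below $V$ and $\psi(T^iw)\ge-\epsilon$ for all $i$.

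We will cut such a sequence into pieces and assemble some of them into a verified word that violates (1). By Lemma 5(a), there is $C_\psi$ with
$$|\psi(w)-\psi(w')|\le C_\psi e^{-\lambda R}\quad\text{if }w,w'\text{ agree on }[-R,R]. \tag{B.1}$$

**Step 1: the minimizing set.** Let $\Sigma^0=\{w\in\Sigma:\psi(T^iw)\ge0\text{ for all }i\}$, and let $\Gamma$ be the set of its periodic points of average $V$. For periodic $w$, the line $E_j(w)$ is invariant under the product over a period. By (3) and Lemma 3(c), $\psi>0$ on $\Gamma$. The period words of $\Gamma$ are thus optimal cycles, so $\Gamma$ is finite.

An ergodic measure on $\Sigma^0$ lifts through $w\mapsto(w,E_j(w))$ to a regime with a simple exponent. Theorems 1 and 2, with ergodic decomposition, give:

(∗∗) Every invariant probability on $\Sigma^0$ with $\int w_0\le V$ is carried by $\Gamma$.

A weak limit of the periodic measures in (∗) is such a probability, so $\Gamma\ne\emptyset$.

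Choose $q$ so that any $2q$ consecutive letters, at given positions, determine an element of $\Gamma$. Call a time $i$ *quiet* for $w$ if $w_{[i-q,i+q]}=\gamma_{[-q,q]}$ for some $\gamma\in\Gamma$, and call $\gamma$ its *label*. Other times are *busy*. Consecutive quiet times have labels $\gamma$ and $T\gamma$.

For $\beta>0$, call an interval of times *dense* if more than a fraction $\beta$ of it is busy. Call $t$ *good* if no interval $[t,t+N)$ or $(t-N,t]$, $N\ge1$, is dense.

**Step 2: margins around good times.** We choose $c,\beta>0$ and $R\ge l_0$, with $C_\psi e^{-\lambda R}<c$, so that the following holds. Whenever $t$ is good for a periodic $w\in\Sigma$, it is quiet, $T^tw$ agrees with its label on $[-R,R]$, and
$$|\psi(T^iw)|\ge ce^{-\lambda|i-t|}\qquad\text{for all }i. \tag{B.2}$$

Take $\eta$ from Lemma 3(a) with $\epsilon=\lambda/10$. The mixture $P$ contains a Markov law of order $2q$ that follows each $2q$-letter subword of $\Gamma$ by its continuation in $\Gamma$ with probability at least $e^{-\eta/2}$. Let $p_0>0$ be its least transition probability, and choose $\beta_0>0$ with $p_0^{2\beta_0}\ge e^{-\eta/2}$.

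Let $\beta\le\beta_0$, let $t$ be good, and put $u=w_{[t-2a,t+2a]}$. Since $w$ is periodic, its path lies in a strongly connected component of $\mathcal S_{l_0}$. There is therefore a periodic $w'\in\Sigma$ that agrees with $w$ on this window and has a period word $uv$, where $|v|$ is at most the number of states of $\mathcal S_{l_0}$.

The window contains at most $2\beta|uv|$ busy times. So, with a constant $c_1>0$ independent of $w$, $t$, $a$ and $\beta$,
$$P[uv]\ge c_1e^{-\eta|uv|/2}p_0^{2\beta|uv|}\ge c_1e^{-\eta|uv|}.$$
For large $a$, this exceeds the total mass allowed to critical words, and $|uv|\le5a$. Hence $\operatorname{dist}(\theta,\mathcal C(uv))>e^{-\lambda a/2}$. Apply (3) to $E_j(T^{t\pm a}w')$ and then use (B.1):
$$|\psi(T^{t\pm a}w)|\ge e^{-\lambda a/2}-C_\psi e^{-\lambda a}\ge e^{-\lambda a}\qquad(a\ge a_0).$$
Here $a_0$ is independent of $w$, $t$ and $\beta\le\beta_0$.

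Set $c=\min(1,\frac12\min_\Gamma\psi)$. Choose $R\ge\max(l_0,a_0)$ with $C_\psi e^{-\lambda(R-a_0)}<c$, and then fix $\beta<\min(\beta_0,1/(R+1))$. All times within $R$ of a good time are now quiet, which gives the agreement with the label. By (B.1), $\psi(T^iw)\ge c$ for $|i-t|<a_0$. This proves (B.2).

**Step 3: long busy intervals are expensive.** The *excess* of an interval $J$ is $\sum_{i\in J}(w_i-V)$. For each $b\ge0$, there are $N(b)\ge2$ and $\epsilon(b)>0$ with the following property. If $w\in\Sigma$ satisfies $\psi(T^iw)\ge-\epsilon(b)$ for all $i$, then every interval of length at least $N(b)$ with busy fraction at least $\beta/4$ has excess at least $b$.

Otherwise, the empirical measures of violating intervals would accumulate on an invariant probability on $\Sigma^0$ with $\int w_0\le V$. It would give mass at least $\beta/4$ to the closed set where time $0$ is busy. This contradicts (∗∗).

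**Step 4: cutting.** Put $b=|\Gamma|\,\bar k\,N(0)$, and take $w$ from (∗) with
$$\epsilon<\min\big(\epsilon(0),\ \epsilon(b),\ ce^{-\lambda N(b)}\big).$$
Every time that is not good is an endpoint of a dense interval. A finite family of intervals has a subfamily with the same union that covers no point more than twice. Hence a finite union of dense intervals has busy fraction at least $\beta/2$.

If $w$ had no good time, it would contain arbitrarily long intervals that are such unions. Its period would then have busy fraction at least $\beta/2$. Step 3, applied to many periods, would contradict the average being below $V$. So good times exist, and they recur periodically with their labels.

Call $[t,t')$ a *piece* if $t<t'$ are successive good times. A dense interval $[s,s+N)$ with $t<s<t'$ stays dense when truncated before $t'$, because the removed part is not dense. The same holds backward. Thus $(t,t')$ is a union of dense intervals, and every piece of length at least $2$ has busy fraction at least $\beta/4$. By Step 3:

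* every piece has excess at least $-\bar kN(0)$;
* every piece of length at least $N(b)$ has excess at least $b$.

**Step 5: assembling.** View each piece as an edge from the label of $t$ to the label of $t'$. One period of $w$ is a closed walk on $\Gamma$ with negative excess. Decompose it into simple cycles, and take one with negative excess. It has at most $|\Gamma|$ pieces, so by the choice of $b$ all of them are shorter than $N(b)$.

On these pieces, (B.2) gives $|\psi|>\epsilon$, while $\psi\ge-\epsilon$. So $\psi$ is positive there, and (B.2) at both ends gives
$$\psi(T^iw)\ge ce^{-\lambda\min(i-t,\,t'-i)},\qquad t\le i<t'.$$

Represent each piece by the path of overlapping blocks $w_{[i-R,i+R]}$, $t\le i\le t'$. Its first and last blocks are determined by the labels, so the selected paths concatenate to a closed path. Its central letters define a periodic $\tilde w$, which lies in $\Sigma$ because $R\ge l_0$. Each selected piece appears in $\tilde w$ inside a copy of $w_{[t-R,t'+R]}$.

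By (B.1), the value of $\psi$ at a position $i$ of a piece changes by at most
$$C_\psi e^{-\lambda R}e^{-\lambda\min(i-t,\,t'-i)},$$
so it remains positive. The period word of $\tilde w$ is therefore verified, with invariant line $E_j(\tilde w)$. Its excess is negative, which contradicts (1). Hence $\underline V_l=V$ for all large $l$. ∎
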